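# Cooperating Senders with Phase Errors and Intersymbol Interference: A Square-Root Law for All Codes

Claude

*Autonomous unpublished manuscript*

*Abstract*—In this paper, we bound the sum degrees of freedom (DoF) of a compound Gaussian network with intersymbol interference (ISI) in which $M$ senders share all messages and serve $K$ receivers. The senders know the nominal response of each link, which has no spectral null. The true response has an unknown time-invariant phase error, which may depend on frequency and lies in an interval of arbitrarily small positive length. For $M$ at most polynomial in $K$, we prove that no code, linear or not, achieves more than $K^{1/2+o(1)}$ DoF. Without ISI, one unknown constant phase per sender suffices for this conclusion. The proof rests on a dimension-free inverse theorem for the entropy of linear combinations of signals, which we derive using fast matrix multiplication. For $M\ge K$ and almost all channel taps, order $\sqrt K$ is achievable, so the exponent $1/2$ is exact.

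## I. INTRODUCTION

Senders that share messages can shape their signals jointly, and the benefit depends on how well they are synchronized. For synchronous Gaussian channels with intersymbol interference (ISI), capacity is found by passing to a circular model and applying the discrete Fourier transform (DFT). This was done for one user in [1], for the multiple access channel in [2], and for the broadcast channel in [3]. Monemizadeh *et al.* [4] treated the compound multiple access channel and the strong interference channel with a common message, taking the cooperating senders to be synchronous. With exact synchronism, $K$ cooperating senders deliver $K$ degrees of freedom (DoF) to $K$ receivers by zero forcing. Xu, Guo and Honig [5] studied cooperation without phase alignment and left its DoF open.

The known results on channel uncertainty point in two directions. Davoodi and Jafar [6] proved the conjecture of Lapidoth, Shamai and Wigger [7] that the DoF collapse to one. Their proof needs the coefficients over a block to have a bounded joint density, which excludes time-invariant errors and pure phase errors. For time-invariant uncertainty, Weingarten, Shamai and Kramer [8] studied the compound broadcast channel. Gou, Jafar and Wang [9] and Maddah-Ali [10] showed that $MK/(M+K-1)$ DoF survive any finite number of generic real states. These DoF are obtained by nonlinear codes, so bounds for linear schemes cannot settle the question. To our knowledge, for a continuum of time-invariant states and $M=K$, no general converse sublinear in $K$ was known.

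In this paper we prove such a converse, with the optimal exponent. If the links have no spectral nulls and $M$ is at most polynomial in $K$, arbitrarily small phase errors limit every code to $K^{1/2+o(1)}$ DoF. On links with ISI the errors are allowed to depend on frequency. We also include a short linear construction, which shows that the exponent cannot be lowered.

The converse chooses the channel states according to the code. It uses entropic sumset inequalities [11], [12]; sumset methods entered DoF analysis in [13], [14]. Its central step, Lemma 3, is an analogue for complex signals of the entropic polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [15]. From [15] we take the plan of repeatedly reducing a doubling constant by a Balog–Szemerédi–Gowers step. We obtain the reduction differently, from Strassen's algorithm [16]. Lemma 5 is modeled on the comparison of commutative and noncommutative rank [17]. Our use of conditioning is related to the pinning lemma [18], and our sampling of senders to matroid sampling [19].

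Section II defines the channel, and Section III states the results. Sections IV and V contain the proofs.

## II. DEFINITIONS AND CHANNEL MODEL

We write $[r]=\{1,\dots,r\}$. For a bounded measurable frequency response $G$ on $[0,2\pi)$, let $T_n(G)$ be the $n\times n$ Toeplitz matrix of linear convolution. Let $C_n(G)$ be the circulant matrix whose eigenvalue on tone $i$ is $G(2\pi i/n)$. Both have operator norm at most $\sup|G|$, and $\|T_n(G)\|_F^2\le n\|G\|_2^2$. If $G$ is piecewise continuous, then

$$\|T_n(G)-C_n(G)\|_F^2=o(n).\tag{1}$$

This is immediate for trigonometric polynomials and follows in general by $L^2$ approximation.

There are $M$ senders and $K$ receivers, each with one antenna. The messages $W=(W_1,\dots,W_K)$ are independent and uniform. Every sender knows $W$, and receiver $l$ wants $W_l$. Sender $k$ transmits $x_k\in\mathbb C^n$ with $E\|x_k\|^2\le nP$, and receiver $l$ observes

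$$y_l=\sum_{k=1}^M T_n(\zeta_{lk}H_{lk})\,x_k+z_l,\qquad z_l\sim\mathcal{CN}(0,I_n).\tag{2}$$

The nominal responses $H_{lk}(\omega)$ are those of filters with memory $m$ and complex taps. They are known to everyone, and we assume throughout that they vanish at no frequency.

The *state* consists of measurable functions $\zeta_{lk}(\omega)$ with values in a fixed compact set $\mathcal A\subset\mathbb C$. Only the receivers know it. Phase errors correspond to the arc

$$\mathcal A_\varphi=\{e^{j\theta}:|\theta|\le\varphi\},\qquad 0<\varphi\le\pi .$$

This model includes small carrier phase and timing offsets, and for $\varphi=\pi$ it includes arbitrary fixed delays.

A rate tuple is *achievable* if one sequence of codes has vanishing error probability in every fixed state. With $C_\Sigma(P)$ denoting the sum capacity, the sum DoF is

$$d=\limsup_{P\to\infty}\frac{C_\Sigma(P)}{\log P}.$$

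## III. MAIN RESULTS

We first state the converse, which is the main result. We then show that its exponent is optimal.

### A. A Converse for All Codes

***Theorem 1:*** For every $\gamma\ge1$ and $\varepsilon>0$ there is a constant $C(\gamma,\varepsilon)$ with the following property. If $M\le K^\gamma$ and the difference set $\mathcal A-\mathcal A$ has an interior point, then

$$d\le C(\gamma,\varepsilon)\,K^{1/2+\varepsilon}.\tag{3}$$

The bound holds even if the states are restricted to step functions $\zeta_{lk}=\zeta_k$ that do not depend on the receiver. For $m=0$ it holds even if the $\zeta_k$ are constants.

*Proof:* See Section IV.

The constant does not depend on the taps, the memory or $\mathcal A$. Every arc $\mathcal A_\varphi$ satisfies the hypothesis, because $(\theta,\theta')\mapsto e^{j\theta}-e^{j\theta'}$ has nonzero Jacobian when $0<|\theta-\theta'|<\pi$. So does every disc, which covers time-invariant channel knowledge of finite precision.

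A message wanted by several receivers may be counted as a private message of one of them. Hence (3) also holds for interference and X channels, with or without common messages.

### B. The Square-Root Law

***Theorem 2:*** Suppose that $\mathcal A$ lies on the unit circle and that the $K\times M$ matrix $[\,|H_{lk}(\omega)|^2\,]$ has rank $K$ at some frequency. Then $d\ge K/\lceil2\sqrt K\,\rceil$.

*Proof:* See Section V.

For $M\ge K$, almost all taps satisfy this rank condition and give no spectral nulls. The two theorems therefore yield the following.

**Corollary 1:** Fix $\gamma\ge1$, and let $K\le M\le K^\gamma$ and $\mathcal A=\mathcal A_\varphi$. For every memory, every $\varphi\in(0,\pi]$ and almost all taps, $d=K^{1/2+o(1)}$ as $K\to\infty$.

We do not know whether the $o(1)$ or the restriction on $M$ can be removed.

## IV. PROOF OF THEOREM 1

We attach to the transmitted signals a "span" between $0$ and $1$. A genie reveals information whenever this lowers the span at a price of at most $t$ DoF per unit. We show that, once the genie stops, each receiver has a state in which its output fills the span to within $t^{-1+o(1)}$. This gives $d\le t+1+Kt^{-1+o(1)}$, and we take $t=\sqrt K$.

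### A. Reduction to Normalized Entropies

Choose powers $P_\nu\to\infty$ and achievable rate tuples whose sums, divided by $\log P_\nu$, tend to $d$. All objects below are sequences indexed by $\nu$, and we suppress the index.

Divide $[0,2\pi)$ into finitely many intervals, called *bands*. Let $\hat H_{lk}$ be the step function obtained by freezing $H_{lk}$ at one point of each band. Take the bands so short that $|H_{lk}-\hat H_{lk}|\le P^{-1/2}$. If $m=0$, use one band.

Consider the finitely many states $\zeta_{lk}=\zeta_k$ that are constant on bands and take values in a finite $P^{-1/2}$-net of $\mathcal A$. Choose $n$ so large that, in all these states, the error probability is at most $1/\nu$. By (1) we may also require that each link's matrix $T_n-C_n$ has at most $n/\nu$ singular values above $P^{-1/2}$. Let $X_k$ be the unitary DFT of $x_k$.

Fix a nonprincipal ultrafilter $\mathcal U$ on the indices $\nu$. We use the following terms.

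- A *scalar* is a diagonal $n\times n$ matrix that is constant on the tones of each band and has norm bounded in $\nu$. It is a *contraction* if its norm is at most one.
- A *signal* is a finitely valued random vector $A\in\mathbb C^n$ with $E\|A\|^2\le nP^{1+o(1)}$ along $\mathcal U$.
- A *form* is a signal $gX=\sum_kg_kX_k$ with scalar coefficients. It is *normalized* if these are contractions.

Write $\mathsf H(\cdot|\cdot)$ for the $\mathcal U$-limit of Shannon entropy divided by $n\log P$. Here every signal, including any in the conditioning, is first rounded coordinatewise to the Gaussian integers. Define $\mathsf I$ likewise. All Shannon inequalities hold, and for signals $A,A_i$ and scalars $\lambda_i$,

$$0\le\mathsf H(A)\le1,\qquad \mathsf H\Big(\sum_{i=1}^r\lambda_iA_i\,\Big|\,A_1,\dots,A_r\Big)=0.\tag{4}$$

The second relation holds because rounding leaves $O(1)$ possibilities per coordinate. In particular, multiplication by a nonzero constant preserves $\mathsf H$. We say "determines" when the conditional $\mathsf H$ is zero. The maxima over coefficients used below are attained, by maximizing for each $\nu$.

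Call $h_k$ *admissible* for receiver $l$ if $h_k=\zeta_k\hat H_{lk}$, with $\zeta_k$ constant on bands and $\mathcal A$-valued. If all $h_k$ are admissible, then

$$\mathsf H(W_l\mid hX)=0.\tag{5}$$

To see this, use the nearest net state. The DFT of $y_l$ is the sum of $hX$, the noise, a term of expected energy $O(n)$, and a term of expected energy $O(nP)$ in a fixed subspace of dimension at most $Mn/\nu$. The rounded coordinates of the last term have entropy $o(n\log P)$. Given these and the rounded $hX$, the Gaussian entropy bound shows that $y_l$ carries $O(n)$ further bits about $W$. Fano's inequality gives (5).

### B. Contexts, Noises and Modules

A *context* $\Gamma$ is a finitely valued variable jointly distributed with $W$. A *refinement* $\Gamma'$ appends further variables to $\Gamma$. Its *cost* is $\mathsf I(W;\Gamma'|\Gamma)$, and costs add under successive refinements.

A *noise* $B$ over $\Gamma$ is the conditional law of a signal given $\Gamma$. A *fresh copy* has this law and is conditionally independent, given $\Gamma$, of everything else in use. When $\Gamma$ is refined, $B$ keeps its law and is independent of the appended variables given $\Gamma$. For a signal $A$ and a fresh copy of $B$, put

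$$c_B(A|\Gamma)=\mathsf H(A+B|\Gamma)-\mathsf H(B|\Gamma)\ge0 .$$

This depends only on the two conditional laws, and it cannot increase under refinement. Appending $gX+B$ to the context costs $c_B(gX|\Gamma)$. Appending a form costs at most one. We omit the context when it is clear.

For conditionally independent $A,A',B$, we have the Kaimanovich–Vershik inequality [11]

$$\mathsf H(A+A'+B)+\mathsf H(B)\le\mathsf H(A+B)+\mathsf H(A'+B).\tag{6}$$

It follows from submodularity: each of $(A+B,A')$ and $(A,A'+B)$ determines the total sum, and together they determine all three signals. For conditionally independent signals, (6) gives

$$c_B(A+A')\le c_B(A)+c_B(A'),\qquad c_B(A)\le c_B(A')+c_{A'}(A).\tag{7}$$

We also have $\mathsf H(A)\le\mathsf H(B)+c_B(A)$.

The *defect* of $B$ is $\Delta(B)=\max_\lambda c_B(\lambda B)$, over contractions $\lambda$. A noise of defect zero is a *module*. We say that $B$ *absorbs* $A$ if $c_B(A)=0$.

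*Diagonal principle.* Call a quantity attached to a refinement and a noise *regular* if it is the supremum of countably many $\mathcal U$-limits of real sequences, where each $\nu$th term depends only on the $\nu$th refinement and noise. Cost, $\mathsf H(B)$, $\Delta(B)$ and $c_B(A)$ are regular, as are $s_J$ and $e$ below. Suppose finitely many regular quantities converge along pairs $(\Gamma_i,B_i)$. Then there is a single pair for which each quantity is at most its limit.

Indeed, at index $\nu$ use the pair with the largest $i\le\nu$ such that $E\|B_i\|^2\le nP^{1+1/i}$ and the first $i$ defining sequences of each quantity are within $1/i$ of their $\mathcal U$-limits. This $i$ tends to infinity along $\mathcal U$. In particular, the minima over refinements used below are attained.

### C. Noises of Small Defect Are Close to Modules

A *circuit* starts from input signals. Each gate computes $\lambda A$ from one earlier wire, or $\lambda A+\lambda'A'$ from two distinct earlier wires, where $\lambda,\lambda'$ are contractions.

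***Lemma 1:*** Suppose a circuit has $L$ gates and inputs $A_1,\dots,A_r$. Let $O_1,\dots,O_p$ be distinct wires and $B_1,\dots,B_p$ fresh copies of $B$. Then

$$\mathsf H(O_1+B_1,\dots,O_p+B_p)\le p\,\mathsf H(B)+\sum_ic_B(A_i)+2L\Delta(B).$$

*Proof:* Add a separate fresh copy of $B$ to every wire. A noisy input has entropy $\mathsf H(B)+c_B(A_i)$. Given its noisy predecessors, a noisy gate output is determined by a signal $B-\lambda B'-\lambda'B''$. By (7), this signal has entropy at most $\mathsf H(B)+2\Delta(B)$.

Thus the joint entropy of all noisy wires is at most $(r+L)\mathsf H(B)+\sum_ic_B(A_i)+2L\Delta(B)$. Given the $p$ selected noisy wires, the others have entropy at least $(r+L-p)\mathsf H(B)$, since their noises are independent. Subtracting proves the lemma. ∎

In particular, for possibly dependent $A,A'$,

$$c_B(\lambda A+\lambda'A')\le c_B(A)+c_B(A')+2\Delta(B).\tag{8}$$

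Hence the signals absorbed by a module are closed under all linear combinations.

The next lemma is a version of the entropic Balog–Szemerédi–Gowers argument [12].

***Lemma 2:*** Suppose that, given $\Gamma$, every linear combination of the signals $A,U,V$ has entropy at most $a$. Suppose also that $\mathsf H(U,V|\Gamma)$ and $\mathsf H(A,V|\Gamma)$ are at least $2a-\delta$. Let $B$ be the law of $U$ over $\Gamma'=(\Gamma,V)$. Then $c_B(\lambda A|\Gamma')\le3\delta$ for every contraction $\lambda$. Taking $A=U$ gives $\Delta(B)\le3\delta$.

*Proof:* Take $B$ fresh over $\Gamma'$. Each of $(A,B)$ and $(\lambda A+V,B-V)$ determines $\lambda A+B$, and together they determine $(A,B,V)$. Each pair has entropy at most $2a$ given $\Gamma$. Therefore

$$\mathsf H(\lambda A+B|\Gamma)\le4a-\mathsf H(A,V|\Gamma)-\mathsf H(B|\Gamma').$$

Since $\mathsf H(B|\Gamma')=\mathsf H(U|V,\Gamma)\ge a-\delta$, the right side is at most $a+2\delta$. Conditioning on $V$ and subtracting $\mathsf H(B|\Gamma')$ gives the claim. ∎

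In the rest of this subsection and the next, $C$ denotes an absolute constant that may change from line to line.

***Lemma 3:*** If $\Delta(B)\le\eta$, there are a refinement of cost zero and a module $Z$ over it such that

$$\mathsf H(Z)\le\mathsf H(B)+C\eta,\qquad c_Z(B)\le C\eta .$$

*Proof:* We first halve the defect. Let $r$ be a large power of two, and let $A$ be a column of $r$ fresh copies of $B$. Choose scalar rows $u_1,\dots,u_r$ that are orthonormal on each band. Choose them successively, so that $V_i=u_iA$ maximizes

$$e_i=\mathsf H(V_i|V_1,\dots,V_{i-1}).$$

Any scalar row is a linear combination of $u_1,\dots,u_{i-1}$ and one candidate for $u_i$. So every linear combination of the entries of $A$ has entropy at most $e_i$ given $V_1,\dots,V_{i-1}$. In particular, $e_1\ge\dots\ge e_r$. The matrix $u$ with these rows is unitary, so $\sum_ie_i=r\mathsf H(B)$.

Now apply $u/r$ to $r$ independent copies of $A$ at once. This is a product of two $r\times r$ matrices. Strassen's algorithm [16] computes it in $O(r^{\log_27})$ operations. The operations on signals are additions, subtractions, and multiplications by signed sums of at most $r$ entries of $u/r$. These sums are contractions, so we obtain a circuit with at most $Cr^{2.81}$ gates.

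The first $p$ rows of the product have entropy $r(e_1+\dots+e_p)$, because the columns are independent. Adding noise cannot decrease this entropy. Applying Lemma 1 and dividing by $r$ gives

$$\sum_{i\le p}\big(e_i-\mathsf H(B)\big)\le R:=Cr^{1.81}\eta\qquad(1\le p\le r).\tag{9}$$

For $p=r$ the sum is zero. Monotonicity then yields

$$e_{r/4}\le\mathsf H(B)+4R/r,\qquad e_{3r/4}\ge\mathsf H(B)-4R/r.$$

Hence some $i\in[r/4,3r/4)$ has $e_i-e_{i+1}\le16R/r^2$. Fix $r$ as an absolute constant so large that $16R/r^2\le\eta/6$.

Append $V_1,\dots,V_i$ to the context. This costs nothing, since they are conditionally independent of $W$. Let $B^*$ be the law of $V_{i+1}$ over the new context. Apply Lemma 2 conditionally on $V_1,\dots,V_{i-1}$, with $a=e_i$, $V=V_i$ and $U=V_{i+1}$. It gives $\Delta(B^*)\le\eta/2$.

Moreover, $\mathsf H(B^*)=e_{i+1}\ge\mathsf H(B)-C\eta$, and $c_B(B^*)\le r\eta$ by (7). It follows that

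$$\mathsf H(B^*)\le\mathsf H(B)+C\eta,\qquad c_{B^*}(B)=c_B(B^*)+\mathsf H(B)-\mathsf H(B^*)\le C\eta .$$

Repeat this step. The errors sum geometrically by (7), and the diagonal principle supplies $Z$. ∎

### D. The Span of a Set of Senders

For $J\subseteq[M]$, let $a_J(\Gamma)$ be the largest value of $\mathsf H(gX|\Gamma)$ over forms supported on $J$. By scaling, normalized forms suffice. Define the *span*

$$s_J(\Gamma)=\sup\mathsf H(\lambda_1A_1+\dots+\lambda_rA_r|\Gamma).\tag{10}$$

The supremum is over all $r$, all contractions $\lambda_i$, and all fresh copies $A_i$ of signals $X_k$ with $k\in J$. Write $s=s_{[M]}$.

***Lemma 4:*** The span has the following properties.

(a) There is a module $Z_J$ of entropy $s_J$ that absorbs every $X_k$, $k\in J$. Every module absorbing these signals absorbs $Z_J$ and has entropy at least $s_J$.

(b) We have $a_J\le s_J\le1$, and $J\mapsto s_J$ is nondecreasing and submodular.

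(c) For a refinement $\Gamma'$, the drop $s_J(\Gamma)-s_J(\Gamma')$ is nonnegative, and it is subadditive under unions of sets $J$.

(d) Some refinement $\Gamma'$ of cost at most $\sum_k(s_{J\cup\{k\}}(\Gamma)-s_J(\Gamma))$ has $s(\Gamma')\le s_J(\Gamma)$.

*Proof:* (a) Suppose a sum $S$ in (10) has entropy at least $s_J-\eta$. Then $\Delta(S)\le\eta$ and $c_S(X_k)\le\eta$ for $k\in J$, because the sums defining these quantities also occur in (10). The diagonal principle gives a module $Z_J$ of entropy at most $s_J$ that absorbs these $X_k$.

Any module $Z$ absorbing them absorbs every sum $S$ in (10), so $\mathsf H(Z)\ge s_J$. Also, $c_Z(Z_J)\le c_Z(S)+c_S(Z_J)=s_J-\mathsf H(S)$, which can be made arbitrarily small.

(b) By (8), $Z_J$ absorbs every form on $J$, so $a_J\le s_J$. Monotonicity and $s_J\le1$ are clear. By (6) and (7), an independent sum of modules is a module that absorbs whatever a summand absorbs. By (a), $Z_J+Z_{J'}$ and $Z_{J\cup J'}$ therefore absorb each other. Thus $s_{J\cup J'}=\mathsf H(Z_J+Z_{J'})$, and likewise for three sets. Submodularity now follows from (6).

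(c) Let $Z'_J$ be the module of (a) for $\Gamma'$. Over $\Gamma'$, the old module $Z_J$ still absorbs the $X_k$, $k\in J$, and hence absorbs $Z'_J$. So the drop equals $c_{Z'_J}(Z_J)\ge0$. By (6) and (7), the drop for $J\cup J'$ is at most

$$c_{Z'_J+Z'_{J'}}(Z_J+Z_{J'})\le c_{Z'_J}(Z_J)+c_{Z'_{J'}}(Z_{J'}).$$

(d) For every $k$, append $X_k+Z^{(k)}$, where $Z^{(k)}$ is a fresh copy of $Z_J$. The $k$th cost is at most $c_{Z_J}(X_k)\le c_{Z_J}(Z_{\{k\}})=s_{J\cup\{k\}}-s_J$. In the new context,

$$c_{Z_J}(X_k|\Gamma')=c_{Z_J}(-Z^{(k)}|\Gamma')\le c_{Z_J}(-Z^{(k)}|\Gamma)=0 .$$

Part (a) completes the proof. ∎

For $\tau>0$, define

$$\Psi_\tau(J|\Gamma)=\min_{\Gamma'}\Big\{s_J(\Gamma')+\frac1\tau\mathsf I(W;\Gamma'|\Gamma)\Big\},$$

where the minimum is over refinements. The next lemma shows that a single form has nearly this much entropy, whatever the dependence among the senders.

***Lemma 5:*** There is an absolute constant $C_0$ such that, for all $\tau\ge C_0$,

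$$a_J(\Gamma)\ge\Psi_\tau(J|\Gamma)-C_0/\tau .$$

*Proof:* For a module $Z$ over $\Gamma$, let $e=e(Z|\Gamma)$ be the maximum of $c_Z(gX|\Gamma)$ over normalized forms on $J$. We construct a refinement $\Gamma^*$, of some cost $\kappa$, and a module $Z^*$ over it with

$$\mathsf H(Z^*)+\kappa/\tau\le\mathsf H(Z)+e+Ce/\tau,\qquad e(Z^*|\Gamma^*)\le Ce/\tau.\tag{11}$$

Let $\Gamma_1$, of cost $\kappa_1$, minimize $e(Z|\Gamma_1)+\kappa_1/\tau$. Put $e_1=e(Z|\Gamma_1)$, so that $e_1+\kappa_1/\tau\le e$. Set $a=\mathsf H(Z)+e_1$ and $\delta=2e/\tau$.

A *probe* is a normalized form on $J$ plus a fresh copy of $Z$. Every linear combination of probes has entropy at most $a$ given $\Gamma_1$. Indeed, after scaling it is a normalized form plus an independent signal absorbed by $Z$. Appending a probe costs at most $e$. By the minimality of $\Gamma_1$, after at most two probes have been appended, some new probe still has conditional entropy at least $a-\delta$.

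Choose probes $V,U$ with $\mathsf H(V|\Gamma_1)=a$ and $\mathsf H(U|V,\Gamma_1)\ge a-\delta$. Let $B$ be the law of $U$ over $\Gamma_2=(\Gamma_1,V)$. Then $\mathsf H(B)\le a$, and $\Delta(B)\le3\delta$ by Lemma 2.

Given any new probe $A$, choose a probe $A'$ with $\mathsf H(A'|A,V,\Gamma_1)\ge a-\delta$. Lemma 2 applies both to $A'$ and to $A+A'$. Hence (8) gives $c_B(A|\Gamma_2)\le12\delta$. Removing the independent copy of $Z$ from $A$ cannot increase this quantity. So $c_B(gX|\Gamma_2)\le12\delta$ for every normalized form on $J$.

Apply Lemma 3 to $B$ to obtain $\Gamma^*$ and $Z^*$. Then $\mathsf H(Z^*)\le a+C\delta$, and $e(Z^*|\Gamma^*)\le C\delta$ by (7). The total cost is at most $\kappa_1+e$. This proves (11).

Now iterate (11), starting from $Z=0$, for which $e=a_J(\Gamma)\le1$. When $\tau\ge2C$, the values of $e$ tend to zero, and their sum is at most $a_J(\Gamma)(1+2C/\tau)$. The diagonal principle gives a module with $e=0$ whose entropy, plus the total cost divided by $\tau$, is at most $a_J(\Gamma)+4C/\tau$. This module absorbs every $X_k$, $k\in J$, so Lemma 4(a) applies. ∎

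### E. Random Sets of Senders

Assume $\varepsilon\le1/2$ and put $t=\sqrt K$. Since $d\le K$, we may take $t$ large in terms of $\gamma$ and $\varepsilon$. In the rest of this section, implied constants depend only on $\gamma$ and $\varepsilon$.

Call $\Gamma$ *stable* if every refinement of cost $\kappa$ lowers $s$ by at most $\kappa/t$. Fix a stable $\Gamma$ and put

$$\sigma=s(\Gamma),\qquad D(J,\tau)=\sigma-\Psi_\tau(J|\Gamma)\in[0,1].$$

Let $\bar D(\beta,\tau)$ be the mean of $D(J,\tau)$ when each sender joins $J$ independently with probability $\beta$. It is nonincreasing in $\beta$.

The refinement attaining $\Psi_\tau(J|\Gamma)$ may depend on $J$, which prevents a direct sampling argument. We therefore build $J$ from a small family of sets and stabilize all of them beforehand.

***Lemma 6:*** Let $q,w$ be positive integers with $q^w\ge M^2t$, and let $\alpha q\in[q]$. Put $\tau'=2wq\tau$. If $w\alpha\le1$, then

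$$\bar D(w\alpha,\tau)\le\frac{\tau'}t\,\bar D(1/q,\tau')+\frac{\alpha^{-w}+1}t.\tag{12}$$

*Proof:* Give the senders independent uniform labels in $[q]^w$. The labels are distinct except with probability at most $1/t$. A *slab* is the set of senders with a specified value of a specified digit. There are $wq$ slabs, and each contains the senders independently with probability $1/q$.

Let $\Gamma_1$, of cost $\kappa_1$, minimize $\sum_Ls_L(\Gamma_1)+\kappa_1/\tau$, where $L$ runs over the slabs. Comparison with $\Gamma$ gives

$$\frac{\kappa_1}\tau\le\sum_L\big(\sigma-s_L(\Gamma_1)\big)\le\sum_L\Big(D(L,\tau')+\frac{\kappa_1}{\tau'}\Big).$$

Hence $\kappa_1\le2\tau\sum_LD(L,\tau')$, and so

$$E\kappa_1\le\tau'\bar D(1/q,\tau').\tag{13}$$

Only now, for each digit independently, select $\alpha q$ values uniformly at random. Let $J$ be the union of the selected slabs. Averaged over the labels, $J$ contains the senders independently with probability $1-(1-\alpha)^w\le w\alpha$.

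Suppose the labels are distinct, and write $f(I|I')=s_{I\cup I'}(\Gamma_1)-s_{I'}(\Gamma_1)$. Let $J^{(p)}$ be the union of the slabs selected for the first $p$ digits. A *cell of depth $p$* consists of the senders sharing their first $p$ digits. Let $\Phi_p$ be the sum of $f(I|J^{(p)})$ over these cells $I$. Thus $\Phi_0\le1$ and $\Phi_w=\sum_kf(\{k\}|J)$.

Take a cell $I$ of depth $p-1$, and add its $q$ children, some possibly empty, to $J^{(p-1)}$ in random order. By submodularity, the expected increments of the span are nonincreasing. Their sum is $f(I|J^{(p-1)})$. So after $\alpha q$ children, the next expected increment is at most $f(I|J^{(p-1)})/(\alpha q)$. Including the rest of $J^{(p)}$ only lowers it. Summing over children and cells gives $E\Phi_p\le\alpha^{-1}E\Phi_{p-1}$. Hence $E\Phi_w\le\alpha^{-w}$ for each distinct labeling.

By Lemma 4(d) and the stability of $\Gamma$,

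$$s_J(\Gamma_1)\ge\sigma-(\kappa_1+\Phi_w)/t.\tag{14}$$

Let $\Gamma'$ be any refinement of $\Gamma$, of cost $\kappa$. Make it conditionally independent of $\Gamma_1$ given $(W,\Gamma)$. Then $\Gamma''=(\Gamma_1,\Gamma')$ has cost at most $\kappa$ over $\Gamma_1$. By minimality, the drops of all slabs from $\Gamma_1$ to $\Gamma''$ sum to at most $\kappa/\tau$. Since $J$ is a union of slabs, Lemma 4(c) gives

$$s_J(\Gamma')\ge s_J(\Gamma'')\ge s_J(\Gamma_1)-\kappa/\tau .$$

Together with (14), this yields $D(J,\tau)\le(\kappa_1+\Phi_w)/t$. Taking expectations, with (13) and with $D\le1$ when labels collide, proves (12). ∎

We now iterate (12). Put $b=4\gamma+1$, so that $M^2t\le t^b$, and let $N=\lceil2/\varepsilon\rceil$. Define

$$\varepsilon_N=\frac\varepsilon{4N},\qquad\varepsilon_i=\frac{\varepsilon}{4b}\,\varepsilon_{i+1}\quad(0\le i<N),\qquad q_i=\lceil t^{\varepsilon_i}\rceil,\qquad\tau_0=t^{1-\varepsilon}.$$

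At step $i=0,\dots,N-1$, use

$$q=q_{i+1},\qquad w=\lceil b/\varepsilon_{i+1}\rceil,\qquad\alpha=\frac1q\Big\lfloor\frac q{wq_i}\Big\rfloor,\qquad\tau_{i+1}=2wq\tau_i .$$

For large $t$, we have $1/(2q_i)\le w\alpha\le1/q_i$. Since $w\varepsilon_i\le\varepsilon/2$, it follows that $\alpha^{-w}=O(t^{\varepsilon/2})$. Also, every $\tau_i$ is $O(t^{1-3\varepsilon/4})$, and hence at most $t^{1-\varepsilon/2}$. Thus

$$\bar D(1/q_i,\tau_i)\le t^{-\varepsilon/2}\bar D(1/q_{i+1},\tau_{i+1})+O(t^{\varepsilon-1}).$$

Since $\bar D\le1$, the $N$ steps give

$$\bar D(1/q_0,\tau_0)=O(t^{\varepsilon-1}).\tag{15}$$

### F. Choosing the Channel State

***Lemma 7:*** For every stable $\Gamma$ and every receiver $l$, there are admissible coefficients $h=(h_1,\dots,h_M)$ with

$$\mathsf H(hX|\Gamma)\ge s(\Gamma)-O(t^{\varepsilon-1}).$$

*Proof:* Assign the senders uniformly at random to $r=q_0$ groups. By (15), some partition $J_1,\dots,J_r$ satisfies $\sum_i2^{-i}D(J_i,\tau_0)=O(t^{\varepsilon-1})$.

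For a context $\Gamma'$, let $b_i(\Gamma')$ be the largest conditional entropy of a form whose coefficients are admissible on $J_i\cup\dots\cup J_r$ and zero elsewhere. Put $b_{r+1}=0$.

The set $\mathcal A-\mathcal A$ contains a closed disc, say with center $z_0$ and radius $\rho>0$. Let $\mu>0$ be a lower bound on all $|H_{lk}|$. Let $g^0$ have coefficients $z_0\hat H_{lk}$ on $J_i$ and zero elsewhere. Choose a normalized form $g$ on $J_i$ that attains $a_{J_i}(\Gamma',g^0X)$. Band by band, we can write

$$g^0+\rho\mu g=h-h',$$

where $h,h'$ are admissible on $J_i$ and zero elsewhere. Let $\Gamma''=(\Gamma',hX,h'X)$, and let $h''$ attain $b_{i+1}(\Gamma'')$. Then

$$\begin{aligned}2b_i(\Gamma')&\ge\mathsf H\big((h+h'')X,(h'+h'')X\,\big|\,\Gamma'\big)\\&\ge\mathsf H\big((h-h')X\,\big|\,\Gamma'\big)+\mathsf H(h''X|\Gamma'')\\&\ge a_{J_i}(\Gamma',g^0X)+b_{i+1}(\Gamma'').\end{aligned}$$

Apply this for $i=1,\dots,r$, starting from $\Gamma$. The context in the $i$th term $a_{J_i}$ has cost at most $2i$ over $\Gamma$. A refinement of cost $\kappa$ lowers $\Psi_{\tau_0}$ by at most $\kappa/\tau_0$. So Lemma 5 gives

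$$b_1(\Gamma)\ge\sum_{i=1}^r2^{-i}\Big(\sigma-D(J_i,\tau_0)-\frac{2i+C_0}{\tau_0}\Big)\ge\sigma-2^{-r}-O(t^{\varepsilon-1}).$$

Since $r\ge t^{\varepsilon_0}$, the lemma follows. ∎

### G. Completion of the Proof

Any context can be made stable by passing to a refinement that minimizes $s+\text{cost}/t$. The cost of doing so is at most $t$ times the resulting drop in $s$.

Obtain $\Gamma_0$ in this way from the trivial context. For $l=1,\dots,K$, obtain $\Gamma_l$ in this way from $(\Gamma_{l-1},W_l)$. The span starts at no more than one and never increases, so all these stabilizations together cost at most $t$. Since $\Gamma_K$ determines $W$, the chain rule gives

$$d=\mathsf H(W)\le t+\sum_{l=1}^K\mathsf H(W_l|\Gamma_{l-1}).\tag{16}$$

For receiver $l$, choose $h$ by applying Lemma 7 to $\Gamma_l$. By (5) and Lemma 4(b),

$$\begin{aligned}\mathsf H(W_l|\Gamma_{l-1})&=\mathsf H(hX|\Gamma_{l-1})-\mathsf H(hX|\Gamma_{l-1},W_l)\\&\le s(\Gamma_{l-1})-\mathsf H(hX|\Gamma_l)\\&\le s(\Gamma_{l-1})-s(\Gamma_l)+O(t^{\varepsilon-1}).\end{aligned}$$

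The spans telescope in (16). Hence $d\le t+1+O(Kt^{\varepsilon-1})$, and $t=\sqrt K$ gives (3). ∎

## V. PROOF OF THEOREM 2

The construction combines subset indexing, as in complex orthogonal designs [20], with a row and column arrangement familiar from private information retrieval [21].

Choose $K$ senders for which the matrix $\Pi(\omega)=[\,|H_{lk}(\omega)|^2\,]$ is invertible at some frequency, and silence the rest. Choose integers $p,q$ with $p+q=\lceil2\sqrt K\,\rceil$ and $pq\ge K$. Give the senders distinct positions $(r_k,c_k)\in[p]\times[q]$.

*One tone.* Suppose a receiver has gains $g_1,\dots,g_K$. For every $S\subseteq[K]$, take a vector $u_S\in\mathbb C^K$. Let $F_S$ be the $p\times q$ matrix whose entry at $(r_k,c_k)$ is $u_{S,k}$ for $k\notin S$ and $-u_{S,k}$ for $k\in S$. Its other entries are zero.

Allot $p+q$ slots to each $S$. In the first $p$ slots, each sender $k\in S$ transmits column $c_k$ of $F_{S\setminus\{k\}}$. Call the received vector $y_S$. In the other $q$ slots, each sender $i\notin S$ transmits the conjugate of row $r_i$ of $F_{S\cup\{i\}}$. Call the conjugate of the received vector $y'_S$. The receiver computes

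$$v_S=\sum_{i\notin S}\bar g_i\,y_{S\cup\{i\}}[r_i]-\sum_{k\in S}g_k\,y'_{S\setminus\{k\}}[c_k].$$

For $i\notin S$ and $k\in S$, both sums contain the term $\bar g_ig_kF_{(S\cup\{i\})\setminus\{k\}}[r_i,c_k]$, so these terms cancel. Only the terms with $i=k$ remain, and

$$v_S=\sum_{k=1}^K|g_k|^2u_{S,k}+\text{noise}.\tag{17}$$

The phases have disappeared. Taking $u_S=\Pi^{-1}\xi_S$ delivers the symbol $\xi_{S,l}$ to receiver $l$ without interference. Each receiver thus obtains $2^K$ symbols in $L=2^K(p+q)$ slots.

*The ISI channel.* The trigonometric polynomial $\det\Pi$ has finitely many zeros. Remove small open intervals around them, and call the remaining set of frequencies $\Omega$. Use $L$ consecutive segments of length $N$. Apply the construction across the segments on every DFT tone in $\Omega$. The encoder is a real-linear map whose norm is bounded independently of $N$ and $P$.

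Suppose the real coordinates of the symbols are centered and uncorrelated, with variance $O(P)$. Each receiver replaces its true responses $G=\zeta H$ by Fejér means $G'$, whose order grows slowly with $N$, and computes $v_S$ using $G'$. Then $G'$ is uniformly bounded and tends to $G$ in $L^2$. As in (1), if the order grows slowly enough,

$$\|T_{LN}(G)-I_L\otimes C_N(G')\|_F^2=o(N),\qquad\sum_{\text{tones}}\big(|G'|^2-|H|^2\big)^2=o(N).$$

The input covariance is bounded for fixed $P$, so these mismatches have expected energy $o(N)$. Hence, with probability tending to one, each receiver obtains its symbol vector up to an error of norm at most $\sqrt{cN}$. Here $c$ does not depend on $P$ or on the state.

*The outer code.* Let $N'$ be the number of real symbol coordinates per receiver. Let $Q$ be an odd prime of order $\sqrt P$, small enough to meet the power constraint. Represent $\mathbb F_Q$ by the integers of absolute value less than $Q/2$. The ball of radius $2\sqrt{cN}$ contains at most $c_1^{N'}$ integer points, with $c_1$ independent of $P$.

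Take a random generator matrix over $\mathbb F_Q$ with $N'$ columns and $\lfloor N'(1-\log c_1/\log Q)\rfloor-1$ rows. The probability that some nonzero message maps into this ball modulo $Q$ is at most $1/Q$. For large $P$, the probability that some two columns are dependent tends to zero as $N\to\infty$. So there is a code with minimum distance above $2\sqrt{cN}$ whose coordinates are uniform and pairwise independent.

This code meets the covariance assumption, and nearest neighbor decoding succeeds with probability tending to one. Each receiver therefore achieves

$$\frac{|\Omega|}{2\pi(p+q)}\log P-O(1).$$

Letting $|\Omega|\to2\pi$ gives $d\ge K/(p+q)$. ∎
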